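# The minimax inefficiency of linearly constrained LAD estimation and a planted clique barrier

Claude

*Autonomous unpublished manuscript*

**Abstract** Linear constraints on regression coefficients can lower the minimax risk. We ask how much of this gain the constrained least absolute deviation (LAD) estimator realizes. We consider prediction loss with a fixed design and uniformly bounded regression functions. The errors have finite Fisher information and positive density at the median, so Cauchy errors are allowed. For every compact convex parameter set we determine, up to constants, the largest ratio over designs between the risk of constrained LAD and the minimax risk. For an $L_1$ ball in $\mathbb R^p$ cut by $1\le m\le p/2$ linear constraints, this ratio is at most of order $\sqrt{m\log(ep/m)}$, and this order is attained. If finding a planted clique is hard, then under normal or Cauchy errors no polynomial-time estimator that takes the constraints as input guarantees the ratio $m^{1/2-\epsilon}$, even when $p\le m^3$. For fused penalties on a connected weighted graph, the ratio is $O(\log p\sqrt{\log\log p})$ and can be of order $\log p$. Under normal errors the risk results also hold for constrained least squares, without the boundedness assumption.

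**Keywords** Linear constraints · LAD lasso · Minimax risk · Computational lower bound · Planted clique · Fused lasso

## 1 Introduction

Prior knowledge in regression often takes the form of linear equations and inequalities. The constrained lasso combines such knowledge with an $L_1$ penalty (Gaines et al. 2018; James et al. 2020). Wu et al. (2022) replaced the squared loss by the absolute loss to allow heavy-tailed errors, and called the resulting method pcLAD. We study it in the bound form

$$\hat\beta\in\arg\min_{\beta\in\Theta}\|y-X\beta\|_1,\tag{1}$$

$$\Theta=\{\beta\in\mathbb R^p:\ \|\beta\|_1\le V,\ C_1\beta=b_1,\ C_2\beta\le b_2\},\tag{2}$$

where $X$ has $n$ rows and $C_1,C_2$ have $m$ rows in total. By linear programming duality, (1) also solves the penalized problem at a data-dependent penalty level.

For a $k$-sparse vector and $m<k$ equality constraints, Wu et al. (2022) give the error bound $\sqrt{\max(m,k-m)\log(p)/n}$ under restricted eigenvalue conditions. Since $\max(m,k-m)\ge k/2$, this shows at most a constant gain from the constraints. They ask for a better account of the role of $m$, and for a theory of the generalized and fused LAD lasso, where their design conditions may fail.

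The possible gain depends on the particular design and constraints. We therefore compare (1) with the minimax prediction risk of the same instance, and ask whether it is close to optimal and whether another efficient method can be closer.

Earlier work on these questions mainly concerns normal errors. Least squares over a convex set can miss the minimax risk by a factor of order $\sqrt n$ (Zhang 2013; Chatterjee 2014), and Prasadan and Neykov (2024) give conditions for its optimality on a fixed set. Neykov (2023) constructs a rate-optimal estimator for every bounded convex set, without a polynomial running time. Efficient, nearly optimal estimators are known for special sets, including linear images of the $L_1$ ball (Zhang 2013) and symmetric norm balls (Neykov 2026). The computational lower bounds of Berthet and Rigollet (2013), Zhang et al. (2014) and Ma and Wu (2015) concern nonconvex sparsity classes.

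Let $\rho(\Theta)$ be the largest ratio, over designs, between the maximal risk of (1) and the minimax risk. Under the error and boundedness conditions of Sect. 3, we prove the following.

1. For every compact convex $\Theta$, the ratio $\rho(\Theta)$ has the order of the largest Gaussian width of a linear image of $\Theta$ with diameter one.
2. Over the sets (2) with $1\le m\le p/2$, the largest value of $\rho(\Theta)$ has order $\sqrt{m\log(ep/m)}$.
3. Assuming that planted clique is hard, and for normal or Cauchy errors, no polynomial-time estimator improves the exponent $1/2$ of $m$ in this guarantee.
4. For fused penalties on connected graphs, the largest ratio lies between the orders $\log p$ and $\log p\sqrt{\log\log p}$.

The third statement is the main result. It shows that convexity and an explicit linear description of the parameter set do not make nearly minimax estimation tractable. To our knowledge, no such lower bound was known for a convex parameter set given by linear constraints.

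Section 2 gives examples. Section 3 contains the risk bounds and Sect. 4 the computational results. Section 5 discusses limitations. All proofs are in the appendices.

## 2 Motivating examples

### 2.1 Sum constraints

Compositional regression and index tracking prescribe sums of coefficients. With one such constraint, Theorem 2 places (1) within a factor of order $\sqrt{\log p}$ of the minimax risk. Prescribing the totals of $m$ groups, such as sector weights, can produce the worst case of that theorem.

### 2.2 Monotone coefficients

The set $\{\beta_1\le\dots\le\beta_p,\ \|\beta\|_1\le V\}$ has $p-1$ constraints. Splitting $\beta$ into its positive and negative parts shows that it is the convex hull of zero and $2p$ step vectors. Theorem 1 and (5) below then give a ratio of order at most $\sqrt{\log p}$. Thus the geometry of the constraints matters as well as their number.

### 2.3 Generalized and fused LAD lasso

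Let $D\in\mathbb R^{r\times p}$ have full column rank. The map $\beta\mapsto D\beta$ turns $\{\|D\beta\|_1\le V\}$ into a set (2) with $r-p$ equality constraints, as in Lemma 1 of Wu et al. (2022).

For the fused penalty, take a connected graph on $\{1,\dots,p+1\}$ with positive edge weights $\gamma_{uv}$. Set $\beta_{p+1}=0$ and

$$\Theta=\{\beta\in\mathbb R^p:\mathrm{TV}(\beta)\le V\},\qquad \mathrm{TV}(\beta)=\sum_{uv}\gamma_{uv}|\beta_u-\beta_v|.\tag{3}$$

Edges at the vertex $p+1$ supply ordinary lasso terms. The sets (3) include the one- and two-dimensional fused LAD lasso.

## 3 Statistical properties

We observe $y=X\beta^*+\varepsilon$, where $X$ is fixed and $\beta^*$ lies in a compact convex set $\Theta$ with more than one point. We write $\|\cdot\|$ for the Euclidean norm. For an estimator $\hat\theta$ of $X\beta^*$, put

$$R(\hat\theta)=\sup_{\beta^*\in\Theta}E\|\hat\theta-X\beta^*\|^2,\qquad R^*=\inf_{\hat\theta}R(\hat\theta).$$

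These risks are not divided by $n$, so a bounded risk corresponds to the parametric rate.

**Assumption 1** The errors are i.i.d. with median zero. Their density $f$ is absolutely continuous, $f(0)>0$, and $I_f=\int (f')^2/f<\infty$.

**Assumption 2** For a fixed $B>0$, we have $\|X(\beta-\beta')\|_\infty\le B$ for all $\beta,\beta'\in\Theta$.

No moment or eigenvalue condition is imposed. For (2), Assumption 2 holds with $B=2V\max|x_{ij}|$. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $f$ and $B$. For any measurable choice of $\hat\beta$ in (1), define

$$\rho(\Theta)=\sup_X\frac{R(X\hat\beta)}{R^*}.$$

The supremum is over all $n$ and all designs that satisfy Assumption 2 and are not constant on $\Theta$.

### 3.1 A general parameter set

Let $g$ denote a standard normal vector, and let $w(S)=E\sup_{u\in S}\langle g,u\rangle$ be the Gaussian width of $S$. Define

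$$L(\Theta)=\sup\{w(A\Theta):\ A\text{ linear},\ \operatorname{diam}(A\Theta)=1\}.\tag{4}$$

The squared ratio of width to diameter is the critical dimension in Milman's (1971) proof of Dvoretzky's theorem. We always have $(2\pi)^{-1/2}\le L(\Theta)\le\sqrt p$. If $\Theta$ is the convex hull of $N$ points, the bound for Gaussian maxima gives

$$L(\Theta)\le\sqrt{2\log N}.\tag{5}$$

We need an upper and a lower risk bound.

**Lemma 1** *Suppose Assumptions 1 and 2 hold. Let $\hat\theta$ minimize $\|y-u\|_1$ over a nonempty compact set $J\subset X\Theta$, and let $\theta=X\beta^*$. For every orthogonal projection $P$ of rank at most $k$,*

$$E\|\hat\theta-\theta\|^2\lesssim \operatorname{dist}^2(\theta,J)+k+w((I-P)J).$$

*In particular, if $X\Theta$ lies within distance $d$ of a line, then*

$$R^*\lesssim 1+d^2.\tag{6}$$

**Lemma 2** *Suppose Assumption 1 holds. Let $d_k$ be the minimum of $\operatorname{diam}((I-P)X\Theta)$ over orthogonal projections of rank at most $k$. If $k\ge1$ and $d_{k-1}>0$, then*

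$$R^*\ge \frac{k}{I_f+4\pi^2k^2/d_{k-1}^2}.$$

The idea of balancing $k$ against the Kolmogorov width $d_k$ is due to Zhang (2013), who proved a bound like Lemma 2 for $L_1$ balls under normal errors. The preprint arXiv:2612.45530 sharpens his analysis and avoids his use of restricted invertibility. The next theorem shows that the balancing argument is sharp for every $\Theta$.

**Theorem 1** *Under Assumption 1,*

$$\rho(\Theta)\asymp L(\Theta).$$

*Moreover, $R(X\hat\beta)\lesssim\sqrt n\,R^*$ for every design satisfying Assumption 2.*

### 3.2 The number of constraints

**Theorem 2** *Suppose Assumption 1 holds and $1\le m\le p/2$. Every set (2) with more than one point satisfies*

$$\rho(\Theta)\lesssim\sqrt{m\log(ep/m)}.$$

*For each such $m$ and $p$, the reverse inequality holds for a set (2) with $m$ equality constraints.*

### 3.3 Fused penalties

Risk bounds for total variation denoising, where $X=I$, were obtained by Hütter and Rigollet (2016), Sadhanala et al. (2016) and Padilla et al. (2018). Theorem 1 reduces the question for arbitrary designs to estimating (4). The oblivious routing theorem of Räcke (2008) leads to a bound of order $\log^{3/2}p$. We obtain the correct exponent from the following representation of Euclidean point sets.

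**Lemma 3** *Let $N\ge16$, and let $z_1,\dots,z_N$ be points of a Euclidean space with $z_N=0$. There are a measure $d\omega$, vectors $a_\omega$ and real numbers $h_\omega(i)$ such that, for all $i,j$,*

$$z_i=\int a_\omega h_\omega(i)\,d\omega,\qquad \int\|a_\omega\|\,|h_\omega(i)-h_\omega(j)|\,d\omega\le\alpha_N\|z_i-z_j\|,$$

*where $\alpha_N$ is an absolute constant times $\sqrt{\log N\log\log N}$.*

**Theorem 3** *Suppose Assumption 1 holds and $p\ge16$. Every set (3) with $V>0$ satisfies*

$$\rho(\Theta)\lesssim\log p\,\sqrt{\log\log p}.$$

*For infinitely many $p$ there is a planar graph with equal weights for which $\rho(\Theta)\gtrsim\log p$.*

**Remark 1** For standard normal errors, Lemma 1 and Theorems 1–3 also hold for least squares over the same sets. Assumption 2 is then unnecessary and all constants are absolute. The two changes needed in the proofs are noted in Appendix A.

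## 4 Computation

### 4.1 Linear programming

Splitting the coefficients and residuals into positive and negative parts turns (1)–(2) into a linear program of polynomial size. Rounding $y$ to accuracy $1/n$ changes the objective by at most one. This adds a constant in Lemma 1 and leaves the upper bounds of Sect. 3 unchanged. The guarantee in Theorem 2 is therefore available in polynomial time.

### 4.2 A lower bound for polynomial-time estimators

A *polynomial-time estimator* is a randomized algorithm that receives rational $X$, $V$ and constraints, reads polynomially many binary digits of $y$, and returns a vector in $\mathbb R^n$ in polynomial time. Its output need not belong to $X\Theta$. The sampling in our reduction can be done to this precision with negligible total variation error, so we suppress the rounding; see Ma and Wu (2015).

**Assumption 3** (Planted clique) Fix any $\delta\in(0,1/2)$. Draw a graph on $M$ vertices with independent edges of probability $1/2$, and add a clique on a uniformly chosen set of $\lceil M^{1/2-\delta}\rceil$ vertices. No randomized polynomial-time algorithm finds a clique of this size with probability tending to one.

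This is implied by the usual detection form of the planted clique conjecture, used by Berthet and Rigollet (2013) and Brennan et al. (2018).

**Theorem 4** *Let the errors be standard normal or standard Cauchy, and suppose Assumption 3 holds. There is an absolute constant $R_0$ with the following property. For every $\epsilon\in(0,1/2)$ and every polynomial-time estimator $\hat\theta$, there are, for infinitely many $n$, a design $X$ and a set $\Theta=\{\|\beta\|_1\le V,\ C_1\beta=0\}$ such that*

*(a) $C_1$ has $m=n$ rows, $2m\le p\le m^3$, every column of $X$ has norm $\sqrt n$, and Assumption 2 holds with $B=1$;*

*(b) $R^*\le R_0$;*

*(c) $R(\hat\theta)\ge m^{1/2-\epsilon}$.*

Under Assumption 3, Theorems 2 and 4 show that pcLAD has the best exponent of $m$ that a polynomial-time method can guarantee. By the last statement of Theorem 1, the same holds for the exponent of $n$.

**Remark 2** The instances in the proof have $V\le(\log n)^{-3}$. Under normal errors, least squares over the whole $L_1$ ball has risk $O(V\sqrt{n\log p})=O(\sqrt n)$, by Lemma 1 with $k=0$. Thus the constraints make the mean squared prediction error $1/n$ attainable, while no polynomial-time method can guarantee $n^{-1/2-\epsilon}$. Discarding the constraints already gives $n^{-1/2}$.

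Planted cliques have been used to show that properties of a matrix are hard to certify (Koiran and Zouzias 2014). An estimation lower bound also requires a response vector with the correct law, and a small minimax risk over the whole convex set. We obtain the response from the neighborhood of one clique vertex. We obtain the small risk by building the constraints from pairwise products of adjacency columns.

## 5 Discussion

The worst-case efficiency of constrained LAD is determined by the geometric quantity (4). The loss is polylogarithmic for order constraints and fused penalties. It can be of order $\sqrt m$ for general constraints, and under Assumption 3 the exponent cannot be lowered in polynomial time.

Our results concern prediction over convex sets of known radius. They do not concern support recovery or exact sparsity. The constants for LAD depend on $B$. Theorem 4 is conditional and worst-case, and it counts the time spent processing the constraints. Theorem 3 leaves a gap of $\sqrt{\log\log p}$. Finally, Theorem 4 determines the exponent of $m$, but not the best logarithmic factor available in polynomial time.

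## Appendix A

**Proof of Lemma 1** Let $F_\varepsilon$ be the distribution function of the errors. Then

$$E(|\varepsilon_1-t|-|\varepsilon_1|)=2\int_0^t(F_\varepsilon(s)-\tfrac12)\,ds.$$

Divided by $t^2$, this function is continuous and positive, with limit $f(0)$ at zero. Put $\ell(u)=\|y-u\|_1-\|\varepsilon\|_1$ and $\bar\ell=E\ell$. By Assumption 2 there are $\mu,\mu'>0$, depending on $f$ and $B$, with

$$\mu\|u-\theta\|^2\le\bar\ell(u)\le\mu'\|u-\theta\|^2\qquad(u\in J).$$

Let $u_0$ be a nearest point of $J$ to $\theta$, and let $Q(u)=\frac\mu2\|u-\theta\|^2$. Since $\ell(\hat\theta)\le\ell(u_0)$,

$$EQ(\hat\theta)\le\mu'\|u_0-\theta\|^2+E\sup_{J}\{\bar\ell-\ell-Q\}.$$

For independent signs $\xi_i$ and 1-Lipschitz functions $\varphi_i$, the contraction inequality states that

$$E\sup_u\Big\{2\sum_i\xi_i\varphi_i(u_i)-Q(u)\Big\}\le E\sup_u\{2\langle\xi,u\rangle-Q(u)\}$$

(Ledoux and Talagrand 1991, proof of Theorem 4.12). Apply symmetrization, this inequality, and Jensen's inequality with $\xi=\sqrt{\pi/2}\,E(g\mid\operatorname{sign}g)$. We get

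$$E\sup_J\{\bar\ell-\ell-Q\}\le E\sup_{u\in J}\{\sqrt{2\pi}\langle g,u-\theta\rangle-Q(u)\}\le\frac{\pi k}{\mu}+\sqrt{2\pi}\,w((I-P)J).$$

The last step splits $g=Pg+(I-P)g$ and absorbs the first part into $Q$. This proves the first claim. For least squares, take $\ell(u)=\frac12\|y-u\|^2-\frac12\|\varepsilon\|^2$. Then $\mu=\mu'=1/2$ and $\bar\ell-\ell=\langle\varepsilon,u-\theta\rangle$, so only the last step is needed.

For (6), let $J$ be the segment joining two points of $X\Theta$ whose projections on the line are extreme. Every point of $X\Theta$ has the same projection as some point of $J$, and so is within $2d$ of $J$. Take $P$ to be the projection on the direction of $J$. □

**Proof of Lemma 2** Put $T=X\Theta$. Choose $u_1,\dots,u_k\in T-T$ that span a parallelepiped of maximal volume. This volume is positive because $d_{k-1}>0$. By maximality, $u_j$ is a farthest point of $T-T$ from the span of the other $k-1$ vectors. Its distance from that span is therefore at least $d_{k-1}$. Hence the dual basis $u_j^*$ in $H=\operatorname{span}(u_1,\dots,u_k)$ satisfies $\|u_j^*\|\le1/d_{k-1}$.

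Write $u_j=t_j-t_j'$ with $t_j,t_j'\in T$. For $s\in[-1,1]^k$, the point

$$\frac1{2k}\sum_j(t_j+t_j')+v,\qquad v=\frac1{2k}\sum_js_ju_j,$$

belongs to $T$. Let the $s_j$ be independent with density $\cos^2(\pi s/2)$, whose Fisher information is $\pi^2$. Since $s_j=2k\langle u_j^*,v\rangle$, the information matrix of the prior on $v\in H$ has trace at most $4\pi^2k^3/d_{k-1}^2$. The information matrix of the model has trace $kI_f$.

The multivariate van Trees inequality (Gill and Levit 1995) bounds the Bayes squared risk below by $k^2$ divided by the sum of these two traces. This is the claim. □

**Proof of Theorem 1** *Upper bound.* Let $L'=\min\{L(\Theta),\sqrt n\}$. For every $P$,

$$w((I-P)X\Theta)\le L'\operatorname{diam}((I-P)X\Theta).$$

Let $k\ge1$ be the smallest integer with $d_k\le k$. Lemma 1 with $J=X\Theta$ gives $R(X\hat\beta)\lesssim L'k$.

If $k\ge2$, then $d_{k-1}>k/2$, and Lemma 2 gives $R^*\gtrsim k$. If $k=1$, Lemma 2 gives $R^*\gtrsim\min(1,d_0^2)$, and we also have $R(X\hat\beta)\le d_0^2$. In both cases $R(X\hat\beta)\lesssim L'R^*$.

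*Lower bound.* Since $\rho(\Theta)\ge1$, we may assume that $L(\Theta)$ exceeds a large absolute constant. Translate $\Theta$ so that it contains zero. Choose $S=A\Theta$ with diameter one and $w:=w(S)\ge L(\Theta)/2$.

The support function $h(z)=\sup_{u\in S}\langle z,u\rangle$ is 1-Lipschitz. A 1-Lipschitz function of a standard normal vector has variance at most one. Also $Eh(g+g')=\sqrt2\,w$ for an independent copy $g'$ of $g$. By Chebyshev's inequality, some value $a$ of $g'$ satisfies

$$|h(a)-w|\le3,\qquad |h(-a)-w|\le3,\qquad Eh(g+a)\le\sqrt2\,w+3.$$

Define

$$X_0\beta=\Big(A\beta,\ \frac{\langle a,A\beta\rangle}{5\sqrt w}\Big).$$

Choose $\beta^*$ so that $u^*=A\beta^*$ maximizes $\langle a,u\rangle$ on $S$. Put $s(u)=\langle a,u^*-u\rangle\in[0,3w]$. With standard normal errors $(g,g_0)$, the centered least squares criterion for $X_0$ is

$$F(u)=\frac12\|u-u^*\|^2+\frac{s(u)^2}{50w}-\langle g,u-u^*\rangle+\frac{g_0s(u)}{5\sqrt w}.$$

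With probability at least $2/3$ we have $h(g)\ge w-3$, $h(g+a)\le\sqrt2\,w+6$ and $|g_0|\le3$. On this event, evaluating $F$ at a maximizer of $\langle g,\cdot\rangle$ gives

$$\min_S F\le\langle g,u^*\rangle-0.82w+O(\sqrt w).$$

On the other hand, $s(u)\le w/4$ implies $\langle g,u\rangle\le h(g+a)-h(a)+w/4\le0.67w+9$. So for large $w$,

$$\min_{s(u)\le w/4}F(u)>\min_SF+0.1w.\tag{7}$$

Every minimizer then has $s>w/4$, and hence squared prediction error at least $w/400$. The set $X_0\Theta$ lies within distance one of a line, so (6) completes the proof for least squares.

For LAD, put $\sigma=1/(2f(0))$, and let $X$ consist of $r$ stacked copies of $\sigma X_0/\sqrt r$. Assumption 2 holds for large $r$. The quadratic expansion of Pollard (1991) gives, uniformly on $\Theta$ as $r\to\infty$,

$$\|y-X\beta\|_1-\|\varepsilon\|_1=-\langle\operatorname{sign}\varepsilon,X(\beta-\beta^*)\rangle+f(0)\|X(\beta-\beta^*)\|^2+o_P(1).$$

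This process converges in distribution in $C(\Theta)$ to $\sigma F(A\beta)$. By (7), for large $r$ every LAD minimizer has $s>w/4$ with probability at least $1/2$. Thus $R(X\hat\beta)\ge\sigma^2w/800$. Since $X\Theta$ lies within distance $\sigma$ of a line, (6) gives $R^*\lesssim1$. □

**Proof of Theorem 2** A vertex $\beta$ of (2) has at most $m+1$ nonzero coordinates. Otherwise some nonzero vector supported on those coordinates would be orthogonal to $\operatorname{sign}\beta$ and to all constraint rows, and we could move along it in both directions.

A vertex is determined by its sign pattern and by which of the $m+1$ constraints, including the $L_1$ bound, are active. Indeed, if $\beta$ and $\beta'$ share these data, then $\beta\pm t(\beta'-\beta)$ is feasible for small $t$. The number of vertices is therefore at most

$$2^{m+1}\sum_{s\le m+1}2^s\binom ps\le\Big(\frac{4ep}{m+1}\Big)^{m+1}.$$

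Now apply (5) and Theorem 1.

For the reverse inequality, take $m$ disjoint groups of $q=\lfloor p/m\rfloor\ge2$ coordinates. Require each group to sum to one, and put $V=m$. Then $\Theta$ is a product of $m$ simplices. Its diameter is $\sqrt{2m}$ and its width is $mE\max_{j\le q}g_j\gtrsim m\sqrt{\log q}$. Hence $L(\Theta)\gtrsim\sqrt{m\log(ep/m)}$. □

## Appendix B

We prove Lemma 3 by continuously subtracting a local average from each point. The Gaussian weights are reminiscent of stochastic localization (Eldan 2013). The telescoping of growth ratios is familiar from Fakcharoenphol et al. (2004).

**Proof of Lemma 3** Merge coincident points and rescale to diameter one; the case of a single point is trivial. Put $\sigma_t=e^{-t/2}$ and $\eta=c_0/\log N$, where $c_0$ is a small absolute constant. For a configuration $\phi_t$, let

$$Z_t(i)=\sigma_t^{-1}(\phi_t(i),\eta z_i),\qquad \pi_t(x,l)=\frac{\exp(-\|x-Z_t(l)\|^2/2)}{\sum_{l'}\exp(-\|x-Z_t(l')\|^2/2)}.$$

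Write $E_x$, $\operatorname{Var}_x$ and $\operatorname{Cov}_x$ for moments when $l$ has the law $\pi_t(x,\cdot)$. Define $\phi_t$ by

$$\phi_0(i)=z_i,\qquad \frac{d}{dt}\phi_t(i)=-E_{Z_t(i)}\phi_t(l).\tag{8}$$

The right side is smooth and bounded by $\max_l\|\phi_t(l)\|$, so the solution exists for all $t\ge0$.

*Step 1: moments.* Let $D_l=\|Z_t(l)-Z_t(i)\|$ and

$$\ell_t(i)=\log\frac{\sum_le^{-D_l^2/8}}{\sum_le^{-D_l^2}}\in[0,\log N].$$

If $\|x-Z_t(i)\|\le r$, then $D_l^2/2-r^2\le\|x-Z_t(l)\|^2\le2D_l^2+2r^2$. Hence $E_xe^{D_l^2/8}\le e^{3r^2/2+\ell_t(i)}$, and Jensen's inequality gives

$$E_xD_l^2\le12r^2+8\ell_t(i).\tag{9}$$

Write the right side of (8) as $-\phi_t(i)+E_{Z_t(i)}(\phi_t(i)-\phi_t(l))$. By (9) with $r=0$, the quantity $b_t(i)=\|\phi_t(i)\|/\sigma_t$ satisfies

$$b_t(i)\le e^{-t/2}+\int_0^te^{-(t-s)/2}\sqrt{8\ell_s(i)}\,ds.$$

Using Young's convolution inequality for the second bound, we obtain

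$$b_t(i)\le\Lambda:=1+2\sqrt{8\log N},\qquad \int_0^tb_s(i)^2ds\le2+64\int_0^t\ell_s(i)\,ds.\tag{10}$$

*Step 2: telescoping.* Let $t_0\le\infty$ be the first time at which $\|\phi_t(i)-\phi_t(j)\|=3\Lambda\|z_i-z_j\|$ for some $i\ne j$. For $t\le t_0$,

$$\eta^2e^t\|z_l-z_i\|^2\le D_l^2\le10\Lambda^2e^t\|z_l-z_i\|^2.$$

The function $G_i(t)=\log\sum_l\exp(-e^t\|z_l-z_i\|^2)$ is nonincreasing on $\mathbb R$, with values in $[0,\log N]$. For $t\le t_0$,

$$\ell_t(i)\le G_i(t-\log(8/\eta^2))-G_i(t+\log(10\Lambda^2)).$$

Integration gives

$$\int_0^{t_0}\ell_t(i)\,dt\le\Gamma:=\log(80\Lambda^2/\eta^2)\log N.\tag{11}$$

Choose $c_0$ so that $\eta^2(120\Lambda^2+8\Gamma)\le1$ for all $N\ge16$. Then $\Gamma=O(\log N\log\log N)$.

*Step 3: an energy inequality.* Fix $i\ne j$ and put

$$d=\|z_i-z_j\|,\quad t_*=2\log(1/d),\quad \Delta_t=\phi_t(j)-\phi_t(i),\quad r_t=\|Z_t(j)-Z_t(i)\|.$$

Let $x_s=(1-s)Z_t(i)+sZ_t(j)$. Write $\zeta(l)=\langle Z_t(l),Z_t(j)-Z_t(i)\rangle=\zeta_1(l)+\zeta_2(l)$, where

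$$\zeta_1(l)=\sigma_t^{-2}\langle\phi_t(l),\Delta_t\rangle,\qquad \zeta_2(l)=\sigma_t^{-2}\eta^2\langle z_l,z_j-z_i\rangle.$$

Differentiating the weights gives

$$\partial_s\pi_t(x_s,l)=\pi_t(x_s,l)\{\zeta(l)-E_{x_s}\zeta\}.\tag{12}$$

Put $Q_t=\int_0^1\operatorname{Var}_{x_s}\zeta\,ds$. We have $2\operatorname{Cov}(\zeta_1,\zeta)\ge\operatorname{Var}\zeta-\operatorname{Var}\zeta_2$ and $\sigma_t^2\operatorname{Var}_{x_s}\zeta_2\le\eta^2d^2E_{x_s}D_l^2$. Thus (8), (9) and (12) yield

$$\frac d{dt}\|\Delta_t\|^2=-2\sigma_t^2\int_0^1\operatorname{Cov}_{x_s}(\zeta_1,\zeta)\,ds\le-\sigma_t^2Q_t+\eta^2d^2\{12r_t^2+8\ell_t(i)\}.$$

Up to time $\min(t_*,t_0)$, the integral of $r_t^2$ is at most $10\Lambda^2$. By (11) and the choice of $c_0$,

$$\|\Delta_t\|^2+\int_0^t\sigma_s^2Q_s\,ds\le2d^2\qquad(t\le\min(t_*,t_0)).\tag{13}$$

For $t\ge t_*$, (10) gives $\|\Delta_t\|\le2\Lambda d$. So no pair reaches the ratio $3\Lambda$, and $t_0=\infty$. Now (13) also gives $\int_0^{t_*}r_t^2dt\le3$.

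*Step 4: the representation.* Take $\omega=(t,l)$, with Lebesgue measure times counting measure. Put $a_\omega=\phi_t(l)$ and $h_\omega(i)=\pi_t(Z_t(i),l)$. By (10), $\phi_t$ tends to zero exponentially, so integrating (8) gives the required formula for $z_i$.

Let $W_t=\sum_l\|\phi_t(l)\|\,|h_{t,l}(i)-h_{t,l}(j)|$. We always have $W_t\le2\Lambda\sigma_t$, so $\int_{t_*}^\infty W_t\,dt\le4\Lambda d$. For $t\le t_*$, (12), (9) and the Cauchy–Schwarz inequality give

$$W_t\le\sigma_t\sqrt{Q_t}\,\{2b_t(i)^2+24r_t^2+16\ell_t(i)\}^{1/2}.$$

Applying Cauchy–Schwarz in $t$, with (10), (11) and (13), gives

$$\int_0^{t_*}W_t\,dt\le\sqrt2\,d\,(76+144\Gamma)^{1/2}.$$

Adding the two integrals proves the lemma. □

**Proof of Theorem 3** By Theorem 1 it suffices to estimate $L(\Theta)$, and we may take $V=1$.

*Upper bound.* Let $\operatorname{diam}(A\Theta)=1$, and denote the columns of $A$ by $A_j$. Append the column $A_{p+1}=-\sum_{j\le p}A_j$. Then $\|Ah\|\le\mathrm{TV}(h)$ for all $h\in\mathbb R^{p+1}$.

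Let $\beta(g)$ be a vertex of $\Theta$ maximizing $\langle g,A\beta\rangle$, and put $z_j=E\{g\beta_j(g)\}$, so that $z_{p+1}=0$. By Lemma 3,

$$w(A\Theta)=\sum_j\langle A_j,z_j\rangle=\int\langle a_\omega,Ah_\omega\rangle\,d\omega\le\alpha_{p+1}\sum_{uv}\gamma_{uv}\|z_u-z_v\|.$$

Let $e_{uv}$ be a unit vector in the direction of $z_u-z_v$. The last sum equals

$$E\sum_{uv}\gamma_{uv}\{\beta_u(g)-\beta_v(g)\}\langle e_{uv},g\rangle\le E\max_{uv}|\langle e_{uv},g\rangle|\le2\sqrt{\log(p+1)}.$$

*Lower bound.* We use the diamond graphs of metric embedding theory (Newman and Rabinovich 2003). Let $G_0$ be one edge, with the coefficient at one endpoint fixed at zero. Obtain $G_i$ by replacing each edge $ab$ of $G_{i-1}$ with two paths $avb$ and $av'b$. Call $a,b$ the parents of the level-$i$ vertices $v,v'$.

Let $\mathrm{TV}_i$ be the total variation on $G_i$ with weights $2^{-i}$. The triangle inequality gives $\mathrm{TV}_{i-1}\le\mathrm{TV}_i$. We work on the planar graph $G_J$, for which $p\asymp4^J$. For a level-$i$ vertex $v$, define

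$$(A\beta)_v=2^{-i}(2\beta_v-\beta_a-\beta_b).$$

Suppose that $\beta$ takes values in $\{0,1\}$ and $\mathrm{TV}_J(\beta)=t$. The level-$i$ entries of $A\beta$ have absolute sum at most $t$, and each has magnitude at most $2^{1-i}$. They all vanish if $2^{-i}>t$. Hence

$$\|A\beta\|^2\le\sum_{i:\,2^{-i}\le t}2^{1-i}t\le4t^2.$$

Integrating over level sets gives $\|A\beta\|\le2\mathrm{TV}_J(\beta)$ for all $\beta$. Thus $\operatorname{diam}(A\Theta)\le4$.

Now assign the values $0$ and $1$ to the two original vertices and proceed level by level. If the parents of $v$ agree, copy their value. Otherwise put $\beta_v=1\{g_v>0\}$. Exactly $2^i$ edges of $G_i$ are cut, so $\mathrm{TV}_J(\beta)=1$. At level $i$, exactly $2^i$ vertices have unequal parents. They are determined by the earlier levels, and each contributes $2^{-i}|g_v|$ to $\langle g,A\beta\rangle$. Therefore $w(A\Theta)\ge J\sqrt{2/\pi}$ and $L(\Theta)\gtrsim\log p$. □

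## Appendix C

We use two known facts.

**(F1)** If $Z$ is a polynomial of degree at most two in independent uniform signs, then $EZ^4\le81(EZ^2)^2$ (Bonami's lemma; O'Donnell 2014, Chap. 9). By Hölder's inequality, $E|Z|\ge(EZ^2)^{1/2}/9$.

**(F2)** Let $\Psi$ be an $r\times q$ matrix with i.i.d. rows, whose entries within a row are orthonormal $\pm1$-valued random variables. There is an absolute constant $c>0$ such that, if $1\le s\le cr/\log^4q$, then with probability at least $1-q^{-\log^3q}$ we have $\|\Psi b\|^2\le2r\|b\|^2$ for all $s$-sparse $b$ (Rudelson and Vershynin 2008; Foucart and Rauhut 2013, Theorem 12.31).

Take the largest such $s$, and split an arbitrary $b$ into blocks of $s$ coordinates in decreasing order of magnitude. On the event in (F2), this gives

$$\|\Psi b\|\le\sqrt{2r}\,\|b\|+O(\log^2q)\,\|b\|_1\qquad\text{for all }b.\tag{14}$$

**Proof of Theorem 4** Let $R_0$ be the bound in (6) for $d=B=1$ and the two error laws. Suppose the theorem fails for some $\epsilon$ and $\hat\theta$. Then, for all large $n$, we have $R(\hat\theta)<n^{1/2-\epsilon}$ on every instance satisfying (a) and (b).

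Put $\delta=\epsilon/6$. We shall find a planted clique $K$ of size $\lceil M^{1/2-\delta}\rceil$ in polynomial time. Below, "with high probability" means with probability tending to one as $M\to\infty$.

*Step 1: the instance.* Put

$$n=\lceil M^{(1-3\delta)/2}\rceil^2,\qquad \tau=1/\lceil\log^3M\rceil.$$

Split the vertices into fixed sets $U_1,U_2,U_3$ with $|U_1|=n$ and $|U_2|=\lfloor M/2\rfloor$. Let $K_j=K\cap U_j$ and $k_j=|K_j|$. By Chebyshev's inequality for hypergeometric variables, with high probability

$$k_1\asymp M^{1/2-4\delta},\qquad k_2\asymp M^{1/2-\delta},\qquad k_3\ge1.$$

We condition on such a $K$. Since $\delta=\epsilon/6<1/12$, we have $k_1\gtrsim M^{1/6}$ and

$$k_1k_2=o(n),\qquad n=o(k_2^2),\qquad k_1=o(\sqrt n),\qquad n^{1/2-\epsilon}=o(\tau^2k_1).\tag{15}$$

For $i\in U_1$ and $j\in U_2$, let $A_{ij}=1$ if $ij$ is an edge and $A_{ij}=-1$ otherwise. Let $\Phi$ have rows indexed by $U_1$, columns indexed by the $q=\binom{|U_2|}2$ pairs in $U_2$, and entries

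$$\Phi_{i,\{j,l\}}=A_{ij}A_{il}.$$

Define

$$X=(\Phi,\ \sqrt n\,I_n),\qquad C_1=(\Phi,\ -\sqrt n\,I_n),\qquad V=\tau.$$

These are rational and can be computed from the graph. The feasible vectors are $\beta=\frac\tau2(b,\Phi b/\sqrt n)$, where $b$ ranges over

$$\mathcal B=\{b\in\mathbb R^q:\ \|b\|_1+\|\Phi b\|_1/\sqrt n\le2\}.$$

For these vectors $X\beta=\tau\Phi b$, so $\|X\beta\|_\infty\le2\tau$. Also $p=q+n$ satisfies $2n\le p\le M^2\le n^3$. Hence (a) holds for large $M$.

*Step 2: the minimax risk is bounded.* The rows $\Phi_i$ with $i\notin K_1$ are i.i.d., and their entries are orthonormal signs. There are at least $n/2$ such rows. Symmetrization and contraction give

$$E\sup_{\|b\|_1\le2}\sum_{i\notin K_1}\big(E|\Phi_ib|-|\Phi_ib|\big)\le4\sqrt{2n\log(2q)}.$$

The supremum is nonnegative, so by Markov's inequality it is at most $\sqrt n\log M$ with high probability. By (F1), every $b\in\mathcal B$ then satisfies $n\|b\|/18\le2\sqrt n+\sqrt n\log M$. That is,

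$$\sup_{b\in\mathcal B}\|b\|=O(\log M/\sqrt n).\tag{16}$$

Applying (14) to the same rows shows that, with high probability,

$$\sup_{b\in\mathcal B}\|(\Phi b)_{U_1\setminus K_1}\|=O(\log^2M).\tag{17}$$

For $i\in K_1$, we have $A_{ij}=1$ when $j\in K_2$, and the other entries are independent signs. For $S\subset U_2\setminus K_2$ with $|S|\le2$, let $\tilde b_S$ be the sum of $b_{\{j,l\}}$ over the pairs with $\{j,l\}\setminus K_2=S$. Then

$$\Phi_ib=\tilde b_\emptyset+\sum_{S\ne\emptyset}\tilde b_S\prod_{j\in S}A_{ij}\qquad(i\in K_1).$$

Each nonempty $S$ arises from at most $k_2$ pairs. Therefore

$$\sum_{S\ne\emptyset}|\tilde b_S|\le2,\qquad \sum_{S\ne\emptyset}\tilde b_S^2\le k_2\|b\|^2.$$

The products indexed by nonempty $S$ are again orthonormal signs. Apply (14) to these $k_1$ rows, and use (15) and (16). With high probability, uniformly in $b\in\mathcal B$,

$$\|(\Phi b)_{K_1}-\tilde b_\emptyset\mathbf 1\|\le\sqrt{2k_1k_2}\,\|b\|+O(\log^2M)=O(\log^2M).\tag{18}$$

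By (17) and (18), $X\Theta$ lies within distance $O(\tau\log^2M)\le1$ of the line spanned by $\mathbf 1_{K_1}$. Thus (b) holds by (6).

*Step 3: a feasible signal close to the clique.* Let $b^*$ equal $1/\binom{k_2}2$ on the pairs inside $K_2$, and zero elsewhere. Then $\Phi b^*=\mathbf 1_{K_1}+e$, where $e$ vanishes on $K_1$ and

$$E\|e\|^2\le n\Big/\binom{k_2}2=o(1).$$

With high probability $\|e\|\le1/2$, and then $\|\Phi b^*\|_1\le k_1+\sqrt n/2\le\sqrt n$. Hence $b^*\in\mathcal B$, and $\theta^*=\tau\Phi b^*$ satisfies

$$\theta^*\in X\Theta,\qquad \|\theta^*-\tau\mathbf 1_{K_1}\|\le\tau/2.\tag{19}$$

From now on we also condition on edges between $U_1$ and $U_2$ for which (b) and (19) hold.

*Step 4: generating the response.* We use a rejection kernel, as in Brennan et al. (2018). Let

$$f_\tau(x)=f(x-\tau),\qquad \eta=\int(f_\tau-2f)_+,\qquad f^\circ=\frac{(2f-f_\tau)_+}{1+\eta}.$$

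For Cauchy errors, $\eta=0$ when $\tau\le1/2$. For normal errors,

$$\eta\le P\{N(0,1)>\tau^{-1}\log2-\tau/2\}=o(1/n).$$

The mixture $(f_\tau+f^\circ)/2$ is within total variation distance $\eta$ of $f$. To sample from $f^\circ$, draw $x$ from $f$ and accept it with probability $\{1-f_\tau(x)/(2f(x))\}_+$. Each trial succeeds with probability at least $1/2$, so stopping after $n$ trials causes a negligible error.

For each $v\in U_3$, generate independent coordinates $y_i^{(v)}$, $i\in U_1$. Use the density $f_\tau$ if $iv$ is an edge, and $f^\circ$ otherwise. Run $\hat\theta$ on each response $y^{(v)}$.

Fix $v\in K_3$. It is adjacent to all of $K_1$. Its edges to $U_1\setminus K_1$ are fair coin flips, independent of $\Phi$. So the law of $y^{(v)}$ is within total variation distance $n\eta+o(1)=o(1)$ of the law of $\tau\mathbf 1_{K_1}+\varepsilon$.

We also have $\int(\sqrt{f_t}-\sqrt f)^2\le I_ft^2/4$ for every $t$. By (19) and subadditivity of the squared Hellinger distance, the laws of $\tau\mathbf 1_{K_1}+\varepsilon$ and $\theta^*+\varepsilon$ are within total variation distance $O(\tau)=o(1)$.

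Under the latter law, $E\|\hat\theta-\theta^*\|^2<n^{1/2-\epsilon}=o(\tau^2k_1)$. Markov's inequality and (19) show that, with high probability,

$$\|\hat\theta(y^{(v)})-\tau\mathbf 1_{K_1}\|^2\le\tau^2k_1/100.$$

The set $\hat K=\{i\in U_1:\hat\theta_i(y^{(v)})>\tau/2\}$ then satisfies $|\hat K\triangle K_1|\le k_1/25$.

*Step 5: recovering the clique.* Let $K'$ consist of the vertices of $U_1$ that have at least $3|\hat K|/4$ neighbors in $\hat K$. Every vertex of $K_1$ belongs to $K'$, because it is adjacent to all but at most $k_1/25+1$ vertices of $\hat K$.

The edges inside $U_1$ have not been used so far. By Hoeffding's inequality, $K'$ contains a vertex outside $K_1$ with probability at most $ne^{-|\hat K|/8}=o(1)$. Hence $K'=K_1$ with high probability.

Add to $K'$ all its common neighbors. The probability that some vertex outside $K$ is adjacent to all of $K_1$ is at most $M2^{-k_1}=o(1)$. So the resulting set is $K$ with high probability.

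The algorithm carries out Steps 4 and 5 for every $v\in U_3$ and returns any resulting set that is a clique of the required size. It runs in polynomial time and succeeds with probability tending to one. This contradicts Assumption 3. □
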